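# The Impact of Tribalism on Opinion Formation in Balanced Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the opinion formation game of Bindel, Kleinberg and Oren, selfishness does limited harm on *Eulerian* networks, where each player exerts as much influence as she receives. With unit node weights and degrees at most $\Delta$, the Price of Anarchy is at most $\Delta+1$. We ask whether this balance also protects against tribalism in the sense of Han, Soloviev and Wang. On the same networks, we show that the Price of Tribalism is finite if and only if $\Delta<12$. Below this threshold we find its exact value for real arc weights, which always exceeds $\Delta+1$. With $n$ players it is $\Theta(\log^2 n)$ at the threshold, and polynomial above it, with an exponent that we determine. If degrees and node weights are unrestricted, the price with $k\ge2$ tribes is $\Theta(k2^{n-k})$, against $\Theta(n)$ for selfish players and $1$ for altruistic ones.

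## 1 Introduction

A person who settles on an opinion weighs her own convictions against the discomfort of disagreeing with the people she listens to. She ignores the discomfort of those who listen to her. Bindel, Kleinberg and Oren [BKO15] showed that the resulting loss of welfare can be arbitrarily large, because a few players may be heard by many and listen to nobody. They also identified a remedy. If everybody's incoming and outgoing influence are equal, the loss is bounded in terms of the degree alone.

Han, Soloviev and Wang [HSW19] study players who minimise the total cost of their *tribe*. In three families of games they find this to be worse than both selfishness and altruism, by a factor of at most two. They close by naming opinion formation as a likely exception, in which tribalism should be no worse than selfishness.

Their suspicion is correct for the worst case over undirected networks. In a directed network, however, caring about a follower makes a player act as though she listened to him. Tribes therefore change who effectively influences whom, even though the network stays the same. Does a balanced network still protect a society once it divides into tribes?

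We show that it does so only while social influence is less than twelve times as strong as personal conviction. Beyond that point, two tribes can cause an unbounded loss on networks where selfish players lose a constant factor and altruistic players lose nothing. When influence and conviction are unrestricted, the worst-case loss grows exponentially as tribes merge, and vanishes when only one is left.

## 2 Main results

### 2.1 Definition of tribal opinion formation

An *opinion game* has players $1,\dots,n$. Player $i$ has an internal opinion $s_i\in\mathbb R$ and a node weight $\kappa_i>0$. An arc $i\to j$ of weight $w_{ij}\geq 0$, with $i\ne j$, means that $i$ listens to $j$. Each player chooses $x_i\in\mathbb R$ and pays
$$c_i(x)=\kappa_i(x_i-s_i)^2+\sum_j w_{ij}(x_i-x_j)^2 .$$
The social cost is $C=\sum_i c_i$. The game is *Eulerian* if $\sum_jw_{ij}=\sum_jw_{ji}$ for every $i$. This common value is the *degree* $d_i$.

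Following [HSW19], let $\tau$ assign each player a tribe, and let player $i$ minimise $\sum_{j:\tau(j)=\tau(i)}c_j$. Call an arc *internal* if its ends share a tribe, and *crossing* otherwise. Put
$$q_{ij}=w_{ij}+\mathbf 1_{\tau(i)=\tau(j)}\,w_{ji},\qquad (Lx)_i=\sum_jq_{ij}(x_i-x_j),\qquad K=\operatorname{diag}(\kappa_i).$$
Each player's objective is strictly convex in her own opinion, so $x$ is a tribal equilibrium exactly when
$$(K+L)x=Ks. \tag{1}$$
This system has a unique solution (Lemma A.1).

**Definition 2.1** ([HSW19]). For a class $\mathcal G$ of games and a class $\mathcal T$ of partitions, the *Price of Tribalism* $\mathrm{PoT}(\mathcal T,\mathcal G)$ is the supremum of $C(x)/\min_yC(y)$, where $x$ is the tribal equilibrium and $0/0=1$. We write $\mathcal T^{(k)}$ for the partitions into exactly $k$ tribes and $\mathcal T^{(*)}$ for all partitions.

Singleton tribes give the selfish Price of Anarchy (PoA). A single tribe gives ratio $1$, since (1) then says $\nabla C=0$.

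We consider three classes of Eulerian games:

- $\mathcal E_\Delta$: all $\kappa_i=1$ and all $d_i\le\Delta$, with real arc weights;
- $\mathcal E_{\Delta,n}$: the games in $\mathcal E_\Delta$ with at most $n$ players;
- $\mathcal W_n$: exactly $n$ players, with arbitrary node and arc weights.

### 2.2 Impact of tribalism on balanced networks

Our first result locates the threshold and gives the exact price below it.

**Theorem 2.2** (Sections 4.1, 4.2). *For $0<\Delta<12$, let $t\in(0,1)$ be the unique solution of*
$$\Delta=\frac{t(1+2t)(1+t)^2}{(1+t-t^2)^2}.$$
*Then*
$$\mathrm{PoT}(\mathcal T^{(2)},\mathcal E_\Delta)=\mathrm{PoT}(\mathcal T^{(*)},\mathcal E_\Delta)=\frac1{(1-t)^2(1+t)}>\Delta+1 .$$
*For $\Delta\ge12$ both prices are infinite, even if every arc must have weight $1$.*

For $\Delta=1,2,6,11$ the price is approximately $2.08$, $3.55$, $22$ and $1400$.

To describe the growth beyond the threshold, define for $\theta\in[0,1]$ and $u>0$
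$$\varphi_\theta(u)=u^\theta-1+\mathbf 1_{u<1}(u^{1-\theta}-u),\qquad \Phi(\theta)=\sup_U\mathbb E\,\varphi_\theta(U).$$
Here $U$ ranges over positive, finitely supported random variables of mean $1$. For $\Delta\ge12$, the equation $\Phi(\theta)=1/\Delta$ has a unique solution $\theta_\Delta\in(0,\frac12]$ (Lemma B.1).

**Theorem 2.3** (Section 4.2). *Fix $\Delta\ge12$, and let $\mathcal T$ be $\mathcal T^{(2)}$ or $\mathcal T^{(*)}$. As $n\to\infty$,*
$$\mathrm{PoT}(\mathcal T,\mathcal E_{\Delta,n})=\begin{cases}\Theta(\log^2n)&\text{if }\Delta=12,\\ n^{1-2\theta_\Delta+o(1)}&\text{if }\Delta>12.\end{cases}$$
*For $\Delta>12$, the exponent $1-2\theta_\Delta$ is positive and lies between $1-24/\Delta$ and $1-12/\Delta$.*

Finally, we drop the restrictions on degrees and node weights. The number of tribes then matters a great deal.

**Theorem 2.4** (Section 4.3). *For all $2\le k\le n$,*
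$$\tfrac1{24}\,k\,2^{n-k}\le\mathrm{PoT}(\mathcal T^{(k)},\mathcal W_n)\le3(k+1)\,2^{n-k}.$$

| Games | PoA | Altruistic PoA | PoT |
|---|---|---|---|
| Undirected | $9/8$ [BKO15] | $1$ | $9/8$ (see Section 3) |
| $\mathcal E_\Delta$, $\Delta<12$ | $\le\Delta+1$ [BKO15] | $1$ | $1/((1-t)^2(1+t))$ |
| $\mathcal E_{12,n}$ | $\le13$ | $1$ | $\Theta(\log^2n)$ |
| $\mathcal E_{\Delta,n}$, $\Delta>12$ | $\le\Delta+1$ | $1$ | $n^{1-2\theta_\Delta+o(1)}$ |
| $\mathcal W_n$ | $\Theta(n)$ (Thm. 2.4, $k=n$) | $1$ | $\Theta(k2^{n-k})$ with $k\geq2$ tribes |

## 3 Background

The opinion game turns the averaging model of Friedkin and Johnsen [FJ90] into a strategic game. Bindel, Kleinberg and Oren [BKO15] prove the selfish bounds of $9/8$ for undirected graphs and $\Delta+1$ for Eulerian graphs. They also show that in-directed trees of bounded degree have logarithmic or polynomial PoA. In those trees an opinion decays along layers that grow quickly enough to make up for the decay. Our bounded-degree examples produce this effect in balanced graphs. Chen, Chen and Lu [CCL16] extend the selfish bound to graphs with limited imbalance.

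Bhawalkar, Gollapudi and Munagala [BGM13] treat convex costs on undirected graphs by the local smoothness method of Roughgarden and Schoppmann [RS15]. The first step of our upper bound in Section 4.1 is an instance of that method.

The closest earlier result on groups is due to Banihashem et al. [BHJ+25]. They show that the bounds for symmetric networks persist when groups of players minimise their total cost. Such group equilibria coincide with tribal equilibria here (Appendix C), so we claim no novelty for the undirected row of the table. Appendix B gives short proofs of that row and of the bound $\Delta+1$. Bilò, Ferraioli and Vinci [BFV22] also consider groups in opinion games, but there membership limits the influence between players.

Tribal extensions are a special case of social context games [AKT08]. For linear congestion games, general social contexts with restricted altruism raise the PoA from $5/2$ only to $17/3$ [Bil13, RS13]. We know of no earlier bounds for tribes in directed opinion games.

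## 4 Examples and matching upper bounds

Throughout, $x$ is the tribal equilibrium and $y$ is a profile to which we compare it. We write
$$h=x-y,\qquad u_i=x_i-s_i,\qquad g_{ij}=x_i-x_j .$$
Taking the inner product of (1) with $h$ gives
$$\sum_i\kappa_iu_ih_i+\sum_{\text{internal}}w_{ij}g_{ij}(h_i-h_j)+\sum_{\text{crossing}}w_{ij}g_{ij}h_i=0. \tag{2}$$

Two observations simplify the examples. First, any vector $x$ becomes the equilibrium if we set $s=x+K^{-1}Lx$. Second, lower bounds for $\mathcal E_\Delta$ may use any node weights with $d_i\le\Delta\kappa_i$, because a heavy player can be split into copies (Lemma A.2).

### 4.1 Networks of degree below twelve

For $t\in(0,1)$ put
$$P=1+t-t^2,\qquad \eta=tP,\qquad M=\frac{1-t^2}{P},\qquad a=\frac{t(1+2t)}{(1+t)^2},\qquad \alpha=\frac{1+t}{1+2t}.$$
Then $1-\eta=(1-t)^2(1+t)$, and the equation in Theorem 2.2 reads $\Delta=a/(1-a)^2$. Since $da/dt=(1+3t)/(1+t)^3$, the parameter $a$ increases from $0$ to $3/4$. Hence $\Delta$ increases from $0$ to $12$, and $t$ is well defined. We will use
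$$\frac1\Delta=a+\frac1a-2,\qquad a\alpha=\frac t{1+t},\qquad a\alpha^2=\frac1a-\frac1t=\frac t{1+2t}. \tag{3}$$

Both bounds follow from one identity.

**Lemma 4.1.** *In every Eulerian game, for every partition and every $y$,*
$$\begin{aligned}C(y)-(1-\eta)C(x)={}&\sum_i\Big[\eta\kappa_i\Big(u_i-\frac{h_i}P\Big)^2+M\Big(\kappa_i-\frac{d_i}\Delta\Big)h_i^2\Big]\\&+\sum_{\text{internal}}w_{ij}\Big[\eta\Big(g_{ij}-\frac{h_i-h_j}P\Big)^2+\frac Ma(ah_i-h_j)^2\Big]\\&+\sum_{\text{crossing}}w_{ij}\Big[\eta\Big(g_{ij}-\frac{th_i-h_j}\eta\Big)^2+Ma(h_i-\alpha h_j)^2\Big].\end{aligned}\tag{4}$$

*Proof.* Substitute $y=x-h$ on the left and add $2(1-t)$ times (2). Per unit of weight, player $i$ then contributes
$$\eta u_i^2-2tu_ih_i+h_i^2=\eta(u_i-h_i/P)^2+Mh_i^2 .$$
An internal arc contributes the same expression with $(g_{ij},h_i-h_j)$ in place of $(u_i,h_i)$. A crossing arc contributes
$$\eta g_{ij}^2-2g_{ij}(th_i-h_j)+(h_i-h_j)^2=\eta\Big(g_{ij}-\frac{th_i-h_j}\eta\Big)^2+M\Big(h_i^2-\frac{2t}{1+t}h_ih_j-\frac{1-t}th_j^2\Big).$$

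Because the game is Eulerian, (3) gives
$$\sum_i\frac{d_i}\Delta h_i^2=\sum_{i,j}w_{ij}\Big[(a-1)h_i^2+\Big(\frac1a-1\Big)h_j^2\Big].$$
Move $M$ times this quantity from the players to the arcs. On an internal arc, the expression multiplying $M$ becomes
$$ah_i^2-2h_ih_j+h_j^2/a=(ah_i-h_j)^2/a.$$
On a crossing arc it becomes $ah_i^2-\frac{2t}{1+t}h_ih_j+(\frac1a-\frac1t)h_j^2$, which equals $a(h_i-\alpha h_j)^2$ by (3). ∎

*Proof of Theorem 2.2 for $\Delta<12$ (upper bound).* In $\mathcal E_\Delta$ every term on the right of (4) is non-negative. So $C(x)\le C(y)/(1-\eta)$. ∎

The identity also tells us what a bad example looks like. The error $h$ should shrink by the factor $a$ along internal arcs and grow by the factor $1/\alpha$ along crossing arcs.

*Proof (lower bound).* **The network.** Fix integers $N,T\ge2$. The players are $v_{m,r}$ for $0\le m<N$ and $0\le r\le T$, together with one player $v_N$. Write $v_m=v_{m,0}$. A player's tribe is the parity of her first index.

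Let $W_m=\alpha^{-2m}$. Let $\omega_0=1$, and $\omega_m=W_m-W_{m-1}=(1-\alpha^2)W_m$ for $m\ge1$. For each $0\le m<N$ we include

- a *spine* arc $v_{m+1}\to v_m$ of weight $W_m$, which is crossing;
- a *tooth* $v_{m,0}\to v_{m,1}\to\dots\to v_{m,T}$ of internal arcs of weight $\omega_m$;
- a *closing* arc $v_{m,T}\to v_N$ of weight $\omega_m$.

This network is Eulerian. Set $\kappa_i=d_i/\Delta$.

**The profiles.** Let $h(v_{m,r})=\alpha^ma^r$ and $h(v_N)=0$. Set $x(v_N)=0$, and define $x$ along the spine by $g_{ij}=(th_i-h_j)/\eta$. On tooth $m$ let
$$x(v_{m,r})=h(v_{m,r})/P+\ell_m(r),$$
where the affine function $\ell_m$ is chosen to match the spine at $r=0$ and to give $x(v_{m,T})=0$. For fixed $N$, its slope is $O(1/T)$. Choose $s$ so that $x$ is the equilibrium, and let $y=x-h$. Then $u_i=-(Lx)_i/\kappa_i$.

**The terms of (4).** Keep $N$ fixed and let $T\to\infty$.

1. Each tooth arc contributes $O(1/T^2)$, so their total tends to $0$. The terms of the closing arcs and of the players $v_{m,T}$ also tend to $0$, since all values of $g$, $h$ and $u$ in them do.

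2. For $i=v_{m,r}$ with $0<r<T$, the affine part cancels, and
$$(Lx)_i=\omega_m(2-a-1/a)h_i/P=-\kappa_ih_i/P.$$
These players contribute $0$.

3. For $i=v_m$ with $0<m<N$,
$$(Lx)_i\to\frac{W_mh_i}P\Big[\alpha^2\Big(1-\frac1{\alpha t}\Big)+(1-\alpha^2)(1-a)\Big].$$
By (3) we have $a\alpha^2-\alpha/t=1-1/a$, so the bracket equals $2-a-1/a=-1/\Delta$. Hence $u_i\to h_i/P$, and these terms tend to $0$.

4. All spine arcs contribute $0$, except for $v_N\to v_{N-1}$, which contributes $Ma\alpha^2$.

5. Player $v_N$ has $u=\Delta\alpha^{N-1}/\eta$ and contributes $\Delta/\eta$. Player $v_0$ has $\kappa=1/\Delta$, $h=1$ and $u\to-\Delta(1-a)/P$.

So for $T$ large enough, the right side of (4) is bounded by a constant independent of $N$. Meanwhile, each of the $N-1$ spine arcs not leaving $v_N$ adds $(1-t\alpha)^2/\eta^2$ to $C(x)$. Therefore $C(y)/C(x)\le1-\eta+O(1/N)$, and Lemma A.2 gives the lower bound.

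**Comparison with selfishness.** The inequality $1/(1-\eta)>\Delta+1$ is equivalent to
$$P^3>(1+t-2t^2)\,(1+t)\,(1+t-t^2-t^3).$$
The three factors on the right are positive and sum to $3P-t^3$, so this follows from the AM–GM inequality. ∎

### 4.2 Networks of degree twelve and above

As $t\to1$, the two ratios tend to $\alpha=2/3$ and $a=3/4$. These limiting values can be realised with unweighted arcs. The following proposition completes Theorem 2.2 and gives the lower bound in Theorem 2.3 for $\Delta=12$.

**Proposition 4.2.** *There are two-tribe games in $\mathcal E_{12,n}$, with all arcs of weight $1$, whose equilibrium costs $\Omega(\log^2n)$ times the optimum.*

*Proof.* We use two types of player, each with twelve outgoing and twelve incoming half-arcs.

| Type | crossing, out | crossing, in | internal, out | internal, in |
|---|---|---|---|---|
| A | 4 | 9 | 8 | 3 |
| B | 0 | 0 | 12 | 12 |

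For $0\le m,r\le N$, let $S_{m,r}$ be the integer $36^N(9/4)^m(16/9)^r$. Cell $(m,r)$ contains $7S_{m,r}$ players of type A and $2S_{m,r}$ of type B, all in tribe $m\bmod2$.

Join the outgoing crossing half-arcs of cell $(m+1,r)$ to the incoming ones of cell $(m,r)$. The numbers agree, since $28S_{m+1,r}=63S_{m,r}$. Join the outgoing internal half-arcs of cell $(m,r)$ to the incoming ones of cell $(m,r+1)$. These agree too, since $80S_{m,r}=45S_{m,r+1}$.

The remaining half-arcs lie in boundary cells, where $m$ or $r$ is $0$ or $N$. Equally many of them point in and out. Join them arbitrarily, regardless of label, and delete loops. The result is an Eulerian multigraph with degrees at most $12$.

For a player $i$ in cell $(m,r)$, let $f_i=(2/3)^m(3/4)^r$. Outside the boundary cells we have $((I+L)f)_i=0$, because for the two types
$$1+4(1-\tfrac32)+8(1-\tfrac34)+3(1-\tfrac43)=0,\qquad 1+12(1-\tfrac34)+12(1-\tfrac43)=0 .$$

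Let $\chi(m)=\min(m,N-m)$. Set $x_i=\chi(m)\chi(r)f_i$ and $s=(I+L)x$. The factor $\chi(m)\chi(r)$ vanishes on boundary cells and changes by at most $N/2$ between adjacent cells. Hence $|s_i|=O(N)f_i$ for all $i$. Every cell has $\sum_if_i^2=9\cdot36^N$, so
$$\|s\|_2^2=O(36^NN^4),\qquad \|x\|_2^2=\Theta(36^NN^6).$$
Since $C(0)=\|s\|_2^2$ and $C(x)\ge\|x-s\|_2^2$, the ratio is $\Omega(N^2)$.

To remove parallel arcs, replace each player $i$ by copies $(i,z)$ for $z\in\mathbb Z_{12}$. Replace the $c$-th arc from $i$ to $j$ by the arcs $(i,z)\to(j,z+c)$. This preserves (1) and multiplies both costs by $12$. There are $2^{O(N)}$ players, so we may take $N=\Theta(\log n)$. ∎

*Proof of Theorem 2.3 (lower bound for $\Delta>12$).* Fix $\theta\in(\theta_\Delta,\frac12)$. By Lemma B.1, some $U$ of mean $1$ satisfies
$$\gamma:=\Delta\,\mathbb E\varphi_\theta(U)>1.$$
Round $U$ randomly to adjacent integer powers of some $\lambda>1$, preserving its mean. If $\lambda$ is close enough to $1$, the strict inequality survives. So we may assume $U=\lambda^{-J}$ for an integer random variable $J$ with $|J|\le b$, where $b\geq1$ is an integer. Fix $S\ge1/(\gamma-1)$.

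Start with players $\mathbb Z\times\{1,2\}$, where the coordinates are *level* and *tribe*. For each $j$, give each player of level $m$ an arc of weight $\Delta S\lambda^m\Pr(J=j)$ to level $m+j$. This arc stays in her tribe if $j>0$, and goes to the other tribe otherwise. As $\mathbb EU=1$, her in-degree and out-degree are both $\Delta S\lambda^m$.

Take $N>2b$. Contract all levels outside $[0,N]$ to one player $*$ of tribe $1$, deleting loops. The resulting finite network is Eulerian. Give the players of level $m$ the node weight $\lceil S\lambda^m\rceil\le\gamma S\lambda^m$. Give $*$ a positive integer weight that is at least $d_*/\Delta$ and is $O(\lambda^N)$.

Let $s_i=1$ on levels $0,\dots,b-1$ and $s_i=0$ elsewhere, so that $C(0)=O(1)$. By Lemma A.1 we have $x\ge0$. Since $\sum_jq_{ij}\le2\Delta\kappa_i$, equation (1) gives $x_i\ge c:=1/(1+2\Delta)$ on levels $0,\dots,b-1$.

Put $z_i=c(\lambda^{-\theta m}-\lambda^{-\theta(N-b)})$ on level $m$, and $z_*=0$. For $b\le m\le N-b$,
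$$(Lz)_i=c\,\Delta S\lambda^{m-\theta m}\,\mathbb E\big[1-U^\theta+\mathbf 1_{U<1}\,U(1-U^{-\theta})\big]=-c\,\gamma S\lambda^{m-\theta m}.$$
So $(K+L)z\le0=(K+L)x$ on these levels, while $z\le x$ at all other players. Lemma A.1 gives $x\ge z$ everywhere.

A player of level $N-b-1$ therefore pays at least $\kappa_iz_i^2=\Omega(\lambda^{(1-2\theta)N})$. Lemma A.2 turns this into a game in $\mathcal E_\Delta$ with $O(\lambda^N)$ players. The price is thus $\Omega(n^{1-2\theta})$ for every $\theta\in(\theta_\Delta,\frac12)$. ∎

*Proof (upper bound for $\Delta\ge12$).* Let $0<\theta<\theta_\Delta$ and $p=1/\theta>2$. The function $v\mapsto\sup\{\mathbb E\varphi_\theta(U):\mathbb EU=v\}$ is finite and concave on $(0,\infty)$. A supporting line at $v=1$ gives a number $\mu$ with $\varphi_\theta(v)\le\Phi(\theta)+\mu(v-1)$ for all $v>0$. Substituting $v=(B/A)^p$ and using continuity, we obtain for all $A,B\ge0$
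$$A^{p-1}(B-A)+B^{p-1}\max(A-B,0)\le\Phi(\theta)A^p+\mu(B^p-A^p). \tag{5}$$

Let $z_i=|h_i|$. Apply (5) to every arc, with $A=z_i$ and $B=z_j$. The terms with $\mu$ cancel because the game is Eulerian, so
$$-\sum_iz_i^{p-1}(Lz)_i=\sum_{i,j}w_{ij}\big[z_i^{p-1}(z_j-z_i)+\mathbf 1_{\tau(i)=\tau(j)}z_j^{p-1}(z_i-z_j)\big]\le\Delta\Phi(\theta)\|z\|_p^p .$$
Put $e=(I+L)h=s-y-Ly$. The off-diagonal entries of $L$ are non-positive, so $((I+L)z)_i\le|e_i|$. Multiplying by $z_i^{p-1}$, summing and applying Hölder's inequality gives
$$(1-\Delta\Phi(\theta))\,\|h\|_p\le\|e\|_p\le\|e\|_2 .$$

By Cauchy–Schwarz, $\|Ly\|_2^2\le4\Delta\sum w_{ij}(y_i-y_j)^2$, and hence $\|e\|_2^2\le(1+4\Delta)C(y)$. Also $\sum w_{ij}(h_i-h_j)^2\le4\Delta\|h\|_2^2$, so the triangle inequality gives
$$\sqrt{C(x)}\le\sqrt{C(y)}+\sqrt{1+4\Delta}\,\|h\|_2.$$
Together with $\|h\|_2\le n^{1/2-\theta}\|h\|_p$, these bounds yield
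$$\sqrt{C(x)}\le\Big(1+\frac{(1+4\Delta)\,n^{1/2-\theta}}{1-\Delta\Phi(\theta)}\Big)\sqrt{C(y)} .$$

For $n\ge3$ take $\theta=\theta_\Delta(1-1/\ln n)$. As $\Phi$ is convex and $\Phi(0)=0$, we have $\Delta\Phi(\theta)\le1-1/\ln n$. The price is therefore $O(n^{1-2\theta_\Delta}\log^2n)$. Lemma B.1 gives $\theta_{12}=\frac12$ and the stated estimates of the exponent. ∎

### 4.3 Networks with unrestricted weights

In a connected Eulerian game, the weights $q$ define an irreducible Markov chain. So there is a positive vector $\pi$, unique up to scale, with $\pi^{\mathsf T}L=0$. As in DeGroot's model [DeG74], $\pi_i$ measures the power of player $i$ over a consensus. Selfish players in an Eulerian network all have equal power. Our example uses one tribe and one outsider to make power double from each member of the tribe to the next.

*Proof of Theorem 2.4 (lower bound).* The case $n=2$ is trivial, so let $n\ge3$ and $r=n-k$. One tribe is $\{0,\dots,r\}$. The other players $o,v_1,\dots,v_{k-2}$ form singleton tribes.

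**The lever.** On $\{0,\dots,r,o\}$, superpose the triangles $j\to o\to j+1\to j$ of weight $\Lambda^j$ for $0\le j<r$, and the cycle $r\to o\to r$ of weight $\Lambda^r$. Call this network the *lever*, and let $\pi$ be its power vector, scaled to sum to $1$. The flow $\pi_iq_{ij}$ is conserved at each set $\{0,\dots,j\}$ with $j<r$, and at $o$. This gives
$$\Lambda^j(2\pi_j-\pi_{j+1})=\sum_{i<j}\Lambda^i(\pi_o-\pi_i),\qquad\sum_{i\le r}\Lambda^i(\pi_o-\pi_i)=0 .$$
As $\Lambda\to\infty$, we get $2\pi_j-\pi_{j+1}\to0$ and $\pi_o-\pi_r\to0$. Hence $R:=\pi_r/\pi_0\to2^r$.

**The game.** Fix $\Lambda$, multiply the lever's weights by a large number $B$, and set $\kappa_0=R$.

- If $k=2$, set $\kappa_r=1$ and $s_r=1$.
- If $k\ge3$, add the cycle $r\to v_1\to\dots\to v_{k-2}\to o\to r$ of weight $1$. For $l=\lfloor(k-1)/2\rfloor$, give $v_l$ node weight $B$ and internal opinion $1$.

All other node weights are $1/B$, and all other internal opinions are $0$.

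**The equilibrium.** All $x_i$ lie in $[0,1]$ by Lemma A.1. Let $B\to\infty$. Dividing the lever's rows of (1) by $B$ shows that every limit point of $x$ is constant on the lever, with some value $\xi$. If $k\ge3$, the other rows give $x(v_l)\to1$, and then successively $x(v_{l-1}),\dots,x(v_1)\to1$.

Now sum the lever's rows of (1) with the weights $\pi_i$. The terms from the lever's own arcs cancel, and in both cases the limit is
$$\pi_0R\,\xi+\pi_r(\xi-1)=0.$$
So $\xi=\frac12$, and player $0$ pays at least $R/4-o(1)$.

**The optimum.** If $k=2$, then $C(0)=1$. If $k\ge3$, let $y$ be $0$ on the lever, $1$ at $v_l$, and linear along the two paths between them. Then
$$C(y)\to\frac1l+\frac1{k-1-l}\le\frac6k .$$
In both cases the price is at least $kR/24$. Letting $\Lambda\to\infty$ finishes the proof. ∎

For the upper bound, we first show that power cannot grow faster than it does in the lever.

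**Lemma 4.3.** *Consider a connected component of an Eulerian game with $n$ players and $k$ tribes. Scale the component's power vector so that $\min_i\pi_i=1$. Then $\Pi:=\sum_i\pi_i\le(k+1)2^{n-k}$.*

*Proof.* Call a player *senior* if some member of her tribe in the component has strictly less power. There are at most $n-k$ seniors. We claim that for every $\xi$ with $1\le\xi<\max_i\pi_i$, some senior has power in $(\xi,2\xi]$.

Suppose not, and let $X=\{i:\pi_i>\xi\}$. The net value of the flow $\pi_iq_{ij}$ out of $X$ is zero. Consider the contribution to it of an arc of weight $w>0$ between $i\in X$ and $j\notin X$.

- A crossing arc $i\to j$ contributes $w\pi_i>w\xi$.
- A crossing arc $j\to i$ contributes $-w\pi_j\ge-w\xi$.
- An internal arc, in either direction, contributes $w(\pi_i-\pi_j)$. Here $i$ is senior, so $\pi_i>2\xi$ and the contribution exceeds $w\xi$.

The arcs entering $X$ and those leaving it have the same positive total weight. The net flow is therefore positive, a contradiction.

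Applying the claim repeatedly, starting from $\xi=1$, we reach the maximum power through $r\le n-k$ distinct seniors, the $j$-th of whom has power at most $2^j$. Hence
$$\Pi\le(1+2+\dots+2^r)+(n-r-1)2^r<(n-r+1)2^r\le(k+1)2^{n-k}.\qquad∎$$

The rest of the proof compares quadratic forms along paths, in the manner of Diaconis and Stroock [DS91].

*Proof of Theorem 2.4 (upper bound).* Costs add over components, so it suffices to prove $C(x)\le3\Pi\,C(y)$ on each component.

Let $H=(K+L)^{-1}K$ and $\nu_i=\pi_i\kappa_i$. The matrix $H$ is stochastic by Lemma A.1, and $\pi^{\mathsf T}L=0$ gives $\nu^{\mathsf T}H=\nu^{\mathsf T}$. For any vector $z$, write $\hat z=Hz$. Multiply row $i$ of $(K+L)\hat z=Kz$ by $2\pi_i\hat z_i$ and sum over $i$. Using $\pi^{\mathsf T}L=0$ again, we obtain
$$D(z):=\sum_i\nu_i(z_i^2-\hat z_i^2)=\sum_i\nu_i(\hat z_i-z_i)^2+\sum_{i,j}\pi_iq_{ij}(\hat z_i-\hat z_j)^2 .$$
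Thus $D$ is a positive semidefinite quadratic form. Since $\pi_i\ge1$ and $q_{ij}\ge w_{ij}$, we have $C(x)\le D(s)$.

We bound $D(s-y)$ and $D(y)$ separately. The definition of $D$ gives
$$D(s-y)\le\Pi\sum_i\kappa_i(s_i-y_i)^2, \tag{6}$$
and also
$$D(y)\le2\sum_i\nu_iy_i(y_i-\hat y_i)=\sum_{i,j}\nu_iH_{ij}(y_i-y_j)^2 .$$

Give each pair $(i,l)$ with $q_{il}>0$ the length $(y_i-y_l)^2/\pi_i$, and let $\delta(i,j)$ be the resulting directed distance. Cauchy–Schwarz along a simple shortest path gives $(y_i-y_j)^2\le\Pi\,\delta(i,j)$. So $D(y)\le\Pi\sum_i\nu_iF_i$, where $F_i=\sum_jH_{ij}\delta(i,j)$.

The entries of $H$ satisfy
$$\Big(\kappa_i+\sum_lq_{il}\Big)H_{ij}=\kappa_i\mathbf 1_{i=j}+\sum_lq_{il}H_{lj}.$$
Multiply by $\delta(i,j)$, sum over $j$, and use the triangle inequality for $\delta$. This yields
$$((K+L)F)_i\le\frac1{\pi_i}\sum_lq_{il}(y_i-y_l)^2 .$$
Summing with the weights $\pi_i$ gives $\sum_i\nu_iF_i\le\sum_{i,l} q_{il}(y_i-y_l)^2$. Therefore
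$$D(y)\le2\Pi\sum_{i,l}w_{il}(y_i-y_l)^2. \tag{7}$$

Finally, $\sqrt{D(s)}\le\sqrt{D(s-y)}+\sqrt{D(y)}$. By (6), (7) and Cauchy–Schwarz, $D(s)\le3\Pi\,C(y)$. Lemma 4.3 completes the proof. ∎

## 5 Conclusions

Two kinds of reciprocity that both limit the cost of selfishness behave very differently under tribalism. If influence is returned by the very person it is exerted on, tribes add nothing to the worst case. If it is only balanced in total, then with unit node weights and real arc weights, tribes worsen the worst case at every degree bound, and without limit from degree twelve onwards. The suspicion of [HSW19] therefore holds for the class of undirected networks and fails for Eulerian ones.

We leave two values undetermined. One is the exact price for unweighted graphs of degree at most $\Delta\le11$, where Theorem 2.2 gives only an upper bound. The other is the growth rate in $n$ when degrees are unrestricted but all node weights are equal, since the lower bound in Theorem 2.4 uses unequal node weights.

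## References

- [AKT08] I. Ashlagi, P. Krysta and M. Tennenholtz. Social context games. WINE 2008.
- [BFV22] V. Bilò, D. Ferraioli and C. Vinci. General opinion formation games with social group membership. IJCAI 2022.
- [BGM13] K. Bhawalkar, S. Gollapudi and K. Munagala. Coevolutionary opinion formation games. STOC 2013.
- [BHJ+25] K. Banihashem, M. Hajiaghayi, M. JafariRaviz, D. Mittal and A. Montaseri. How bad is forming your own multidimensional opinion? arXiv:2509.14411, 2025.
- [Bil13] V. Bilò. On linear congestion games with altruistic social context. arXiv:1308.3329, 2013.
- [BKO15] D. Bindel, J. Kleinberg and S. Oren. How bad is forming your own opinion? *Games and Economic Behavior* 92, 2015. arXiv:1203.2973.
- [CCL16] P.-A. Chen, Y.-L. Chen and C.-J. Lu. Bounds on the price of anarchy for a more general class of directed graphs in opinion formation games. arXiv:1602.02527, 2016.
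- [DeG74] M. H. DeGroot. Reaching a consensus. *Journal of the American Statistical Association* 69, 1974.
- [DS91] P. Diaconis and D. Stroock. Geometric bounds for eigenvalues of Markov chains. *Annals of Applied Probability* 1, 1991.
- [FJ90] N. E. Friedkin and E. C. Johnsen. Social influence and opinions. *Journal of Mathematical Sociology* 15, 1990.
- [HSW19] S. Han, M. Soloviev and Y. Wang. The impact of tribalism on social welfare. SAGT 2019. arXiv:1907.06862.
- [RS13] M. Rahn and G. Schäfer. Bounding the inefficiency of altruism through social contribution games. arXiv:1308.2497, 2013.
- [RS15] T. Roughgarden and F. Schoppmann. Local smoothness and the price of anarchy in splittable congestion games. *Journal of Economic Theory* 156, 2015.

## A General facts

**Lemma A.1** (maximum principle). *If $((K+L)z)_i\ge0$ on a set $X$ of players and $z_i\ge0$ outside $X$, then $z\ge0$. Consequently $K+L$ is invertible and $(K+L)^{-1}K$ is stochastic.*

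*Proof.* A negative minimum of $z$ would occur at some $i\in X$, and there $\kappa_iz_i+(Lz)_i<0$. Taking $X$ to be the set of all players shows that $K+L$ is injective and has a non-negative inverse. Finally, $(K+L)\mathbf 1=K\mathbf 1$. ∎

**Lemma A.2.** *Take a two-tribe Eulerian game with $d_i\le\Delta\kappa_i$ for all $i$, its equilibrium $x$, and a profile $y$ with $C(y)>0$. Then $\mathrm{PoT}(\mathcal T^{(2)},\mathcal E_\Delta)\ge C(x)/C(y)$. If the $\kappa_i$ are integers, a game in $\mathcal E_\Delta$ with $\sum_i\kappa_i$ players attains at least this ratio.*

*Proof.* For integer weights, replace $i$ by $\kappa_i$ copies of node weight $1$, each with her tribe and internal opinion. Join each copy of $i$ to each copy of $j$ with weight $w_{ij}/(\kappa_i\kappa_j)$. A copy of $i$ has in-degree and out-degree $d_i/\kappa_i$. Copying a profile preserves its social cost and divides row $i$ of (1) by $\kappa_i$. So the copy of $x$ is the equilibrium.

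For general weights, raise the $\kappa_i$ to nearby rationals. The equilibrium and both costs vary continuously. Then scale all node and arc weights by a common denominator. ∎

## B Missing proofs

### B.1 About the exponent

**Lemma B.1.** *The function $\Phi$ is convex and strictly increasing, with $\Phi(0)=0$ and $\Phi(\frac12)=\frac1{12}$. On $[0,\frac12]$ it is continuous and satisfies $\theta/12\le\Phi(\theta)\le\theta/6$. Hence, for $\Delta\geq12$, the solution $\theta_\Delta$ exists, is unique, and lies in $[6/\Delta,12/\Delta]$. It is less than $\frac12$ when $\Delta>12$.*

*Proof.* Since $\varphi_\theta(u)\le1+u$, the function $\Phi$ is finite. Each $\varphi_\theta(u)$ is convex in $\theta$ and vanishes at $\theta=0$, so the same holds for $\Phi$. In particular, $\Phi$ is continuous on $(0,1)$.

For $\theta=\frac12$ we have
$$\frac1{12}+\frac{r^2-1}3-\varphi_{1/2}(r^2)=\begin{cases}\frac13(r-\frac32)^2&\text{if }r\ge1,\\ \frac43(r-\frac34)^2&\text{if }0<r<1.\end{cases}$$
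So $\Phi(\frac12)\le\frac1{12}$, with equality for the mean-one variable supported on $\{9/16,\,9/4\}$. Convexity now gives $\Phi(\theta)\le\theta/6$ on $[0,\frac12]$.

Next let $U=7/5$ with probability $5/12$, and $U=5/7$ otherwise. The derivative of $\mathbb E\varphi_\theta(U)$ at $\theta=0$ is $\frac14\ln\frac75>\frac1{12}$. By convexity, $\Phi(\theta)\ge\theta/12$. A convex function that vanishes at $0$ and is positive afterwards is strictly increasing. ∎

### B.2 About the known bounds

*Selfish players in $\mathcal E_\Delta$* [BKO15, CCL16]. Here all arcs are crossing. Let $\beta=\Delta/(\Delta+1)$. Add $2(1-\beta)$ times (2) to $C(y)-(1-\beta)C(x)$, and complete the squares in $u_i$ and $g_{ij}$. This gives
$$C(y)-(1-\beta)C(x)\ge(1-\beta)\Big[\sum_ih_i^2+\sum_{i,j}w_{ij}\Big(h_i^2-\frac{h_j^2}\beta\Big)\Big]=(1-\beta)\sum_i\Big(1-\frac{d_i}\Delta\Big)h_i^2\ge0 .$$
Hence $C(x)\le(\Delta+1)C(y)$.

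*Tribes on undirected networks* (cf. [BHJ+25]). If $w_{ij}=w_{ji}$, the crossing sum in (2) equals $\frac12\sum_{\text{crossing}} w_{ij}g_{ij}(h_i-h_j)$. Add $\frac83$ times (2) to $C(y)-\frac89C(x)$. Per unit of weight, players contribute $(u_i/3+h_i)^2$, internal arcs contribute $(g_{ij}/3+h_i-h_j)^2$, and crossing arcs contribute $(g_{ij}/3-h_i+h_j)^2$. So $C(x)\le\frac98C(y)$, and selfish players already attain this ratio [BKO15].

## C Tribes coordinating

Han, Soloviev and Wang also define a *coordinated* Price of Tribalism, in which a whole tribe may deviate at once. In an opinion game, a tribe's total cost is differentiable and jointly convex in its members' opinions. A profile that no single member can improve therefore minimises this cost over all joint deviations. The two notions of equilibrium coincide, so Theorems 2.2–2.4 hold unchanged for coordinated tribes.
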